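# Stepping backwards to prove structural completeness for finite linear temporal logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campbell and Greenberg axiomatize linear temporal logic on finite traces (LTLf) with six temporal axioms and rules, and observe that the number can be cut to five. We show that three independent ones suffice. One further rule gives *structural* completeness: every schematic rule with finitely many premises that preserves validity becomes derivable. We also bound the number of lines in proofs. With all propositional tautologies as axioms, the three-postulate calculus reproduces any $k$-line proof from any sound finite schematic calculus in $O(k)$ lines. It proves each valid formula with $m$ temporal subformulae in $O(2^m/m)$ lines, and no such calculus has an asymptotically better worst case. With a finite propositional basis in place of the tautologies, the simulation takes $O(k^2)$ lines.

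## 1. Introduction

Plans, test runs and packet histories all come to an end, and LTLf is a standard language for describing them [2, 6]. Several axiomatizations of its valid formulae are known [3, 14, 15]. The smallest we know of is Campbell and Greenberg's [3], with five *postulates*, by which we mean axiom schemes and rules beyond classical propositional logic.

Their completeness theorem prompts three questions. How many of the postulates are needed? Can a finite calculus derive every correct *rule*, as well as every valid formula? Does a small calculus force long proofs?

The second question goes beyond completeness under hypotheses. Write $\circ$ for next and $\bullet$ for weak next. If $\bullet\phi$ is valid then so is $\phi$, because a trace can always be extended on the left. If $\phi\Leftrightarrow\neg{\circ}\phi$ is valid then so is $\bot$, because no formula alternates along every trace. Neither rule preserves truth on individual traces, so neither is derivable in the calculi above. Such rules also complicate the third question, since they might shorten proofs.

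We answer all three questions by studying one operation, the *backward step*, which puts a new valuation at the front of a trace. Truth values after the step are determined by those before it, and this gives completeness. If one step is repeated, truth values eventually stop changing. A single rule expressing this fact accounts for all the missing rules.

The paper establishes the following.

- **Three postulates are complete**, also under finitely many hypotheses, and none can be dropped (Theorem 10, Corollary 11, Theorem 16).
- **Four postulates are structurally complete.** A schematic rule with finitely many premises preserves validity iff it is derivable from them (Theorem 15). Deciding this is PSPACE-complete (Corollary 22).
- **The three postulates give optimal proof length.** We count lines and, as in [3], take all tautologies as axioms. No sound finite schematic calculus then saves more than a constant factor on any formula (Theorem 20). The worst case for $m$ temporal subformulae is $\Theta(2^m/m)$ (Theorems 10 and 21). With a finite propositional basis, the saving is at most quadratic (Theorem 20).

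## 2. Related work

Lichtenstein, Pnueli and Zuck [10] axiomatized a temporal logic whose traces may be finite or infinite. Pucella [14] simplified its future fragment and added a finiteness axiom, obtaining a complete system for finite traces with six postulates. Roşu [15] gave a system of seven, built around a coinduction rule in the style of Löb. Campbell and Greenberg [3] adapted the construction of Kröger and Merz [9]. They use six postulates, or five with Roşu's rule.

We keep their language and their unrolling axiom. Our rule Löb has the premise of Roşu's rule, with the conclusion changed so that it also yields necessitation. Two familiar facts underlie our arguments: future-time formulae can be evaluated deterministically from right to left (see Wilke [18]), and they cannot count a long block of equal valuations (Wolper [19]).

Rules that preserve validity are called *admissible*. For LTL over infinite traces, Rybakov [16] proved admissibility decidable, and Babenyshev and Rybakov [1] gave a basis of admissible rules. We know of no earlier basis for finite traces. Our reduction to a single rule borrows the colour reduction of Cole and Vishkin [4], in the set-based form used by Naor and Stockmeyer [13].

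Cook and Reckhow [5] showed that classical Frege systems simulate one another polynomially. Mints and Kojevnikov [12] extended this to intuitionistic logic with admissible rules, and Jeřábek [8] to a family of transitive modal logics. We follow their plan of first reducing to a basis and then eliminating the basis. Hrubeš [7] bounded the number of lines in modal proofs by extracting circuits from them. Our lower bound combines an extraction in that spirit with Shannon's counting argument [17].

### 2.1. Applications

The completeness of Temporal NetKAT [2] rests on a complete calculus for finite-trace temporal logic, and a smaller calculus leaves fewer postulates to verify in arguments of that kind. For a theorem prover, our results show how to test a proposed schematic rule and how to remove its uses from a finished proof.

## 3. Modeling finite time

**Definition 1 (Formulae and traces).** Over a countably infinite set of variables $v$, formulae are given by
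$$\phi,\psi ::= v \mid \bot \mid \phi\Rightarrow\psi \mid \circ\phi \mid \phi\mathbin{\mathcal W}\psi .$$
We put $\neg\phi=\phi\Rightarrow\bot$ and $\top=\neg\bot$, and encode $\vee,\wedge,\Leftrightarrow$ as usual. We also put
$$\bullet\phi=\neg{\circ}\neg\phi,\qquad \mathsf{end}=\neg{\circ}\top,\qquad \Box\phi=\phi\mathbin{\mathcal W}\bot,\qquad \Diamond\phi=\neg\Box\neg\phi .$$
A formula is *temporal* if its main connective is $\circ$ or $\mathcal W$.

A *valuation* $\eta$ maps variables to $\{0,1\}$. A *word* is a finite sequence of valuations, and a *trace* is a non-empty word. At position $i$ of a trace $\eta_1\cdots\eta_n$:

- $v$ holds iff $\eta_i(v)=1$, and $\bot$ and $\Rightarrow$ are classical;
- $\circ\phi$ holds iff $i<n$ and $\phi$ holds at $i+1$;
- $\phi\mathbin{\mathcal W}\psi$ holds iff $\phi$ holds throughout $[i,n]$, or $\psi$ holds at some $j\in[i,n]$ and $\phi$ holds throughout $[i,j)$.

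A trace *models* $\phi$ if $\phi$ holds at its first position. It *satisfies* $\phi$ if $\phi$ holds at every position. We write $\mathcal F\models\phi$ if every trace satisfying all of $\mathcal F$ satisfies $\phi$, and call $\phi$ *valid* if $\emptyset\models\phi$.

We will need to step backwards from truth values that need not come from any trace.

**Definition 2 (Rows and steps).** A *row* is an arbitrary function $r$ from formulae to $\{0,1\}$. We say $\phi$ is *true in* $r$ if $r(\phi)=1$. A row is *Boolean* if it respects $\bot$ and $\Rightarrow$. A *tautology* is a formula true in every Boolean row. The constant zero row is written $\mathbf 0$.

Given a valuation $\eta$ and a row $r$, the Boolean row $\eta r$ is defined recursively by
$$
\begin{aligned}
(\eta r)(v)&=\eta(v),\\
(\eta r)(\circ\phi)&=r(\phi),\\
(\eta r)(\phi\mathbin{\mathcal W}\psi)&=(\eta r)(\psi)\vee\big((\eta r)(\phi)\wedge\neg\, r(\neg(\phi\mathbin{\mathcal W}\psi))\big).
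\end{aligned}
$$
For a word $w=\eta_1\cdots\eta_n$ we put $wr=\eta_1(\cdots(\eta_n r))$. The empty word leaves $r$ unchanged.

Think of $r(\phi)$ as saying that a next moment exists and $\phi$ holds there. Then $\mathbf 0$ describes what lies beyond the last moment.

For temporal formulae, put $(\circ\phi)^*=\phi$ and $(\phi\mathbin{\mathcal W}\psi)^*=\neg(\phi\mathbin{\mathcal W}\psi)$. Let
$$N(\phi)=\{\tau^*:\tau\text{ is a temporal subformula of }\phi\}.$$
Let $\mathsf{cl}(\phi)$ consist of the subformulae of $\phi$ and their negations, so that $N(\phi)\subseteq\mathsf{cl}(\phi)$.

**Lemma 3 (Step properties).**

1. A trace $w$ models $\phi$ iff $\phi$ is true in $w\mathbf 0$.
2. If $r$ and $r'$ agree on $N(\phi)$, then $\eta r$ and $\eta r'$ agree on $\mathsf{cl}(\phi)$.
3. If $r$ is Boolean, then $(\eta r)(\bullet\phi)=(\eta r)(\circ\phi)=r(\phi)$.

*Proof.* For (1), use induction on the length of $w=\eta w'$, and within that on the formula. Only the case $\tau=\psi\mathbin{\mathcal W}\chi$ needs comment. The trace $w$ models $\tau$ iff it models $\chi$, or it models $\psi$ and $w'$ is empty or models $\tau$. That condition on $w'$ says exactly that $(w'\mathbf 0)(\neg\tau)=0$.

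For (2), the recursion for a member of $\mathsf{cl}(\phi)$ consults $r$ only on $N(\phi)$. For (3), we have $(\eta r)(\bullet\phi)=\neg r(\neg\phi)=r(\phi)$. ∎

Write $d(\phi)$ for the nesting depth of temporal connectives in $\phi$.

**Lemma 4 (Repeated steps settle).** For every row $r$, valuation $\eta$ and $j>d(\phi)$, we have $(\eta^{j+1}r)(\phi)=(\eta^jr)(\phi)$.

*Proof.* By induction on $\phi$. The cases of variables, $\bot$ and $\Rightarrow$ are immediate, since $j\ge1$.

($\phi=\circ\psi$) The two values are $(\eta^jr)(\psi)$ and $(\eta^{j-1}r)(\psi)$, and $j-1>d(\psi)$.

($\phi=\psi\mathbin{\mathcal W}\chi$) By the induction hypothesis, $\psi$ has the same value $a$ in both rows, and $\chi$ has the same value $b$. The value of $\phi$ in $\eta^jr$ is $x=b\vee(a\wedge y)$ for some bit $y$. As $\eta^jr$ is Boolean, the value in $\eta^{j+1}r$ is $b\vee(a\wedge x)$, which equals $x$. ∎

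## 4. LTLf: three postulates for formulae, four for rules

Our proof theory is given in Figure 1. It uses the abbreviation
$$\mathsf{still}(\psi,\chi)=(\psi\Leftrightarrow\circ\psi)\wedge(\chi\Leftrightarrow\circ\chi).$$

| Name | Axiom or rule |
|---|---|
| Taut | every tautology |
| MP | from $\phi$ and $\phi\Rightarrow\psi$ infer $\psi$ |
| NextImp | $\bullet(\phi\Rightarrow\psi)\Leftrightarrow(\circ\phi\Rightarrow\circ\psi)$ |
| Unroll | $(\phi\mathbin{\mathcal W}\psi)\Leftrightarrow\big(\psi\vee(\phi\wedge\bullet(\phi\mathbin{\mathcal W}\psi))\big)$ |
| Löb | from $\bullet\phi\Rightarrow\phi$ infer $\bullet\phi$ |
| Settle | from $(\phi\vee\mathsf{still}(\psi,\chi))\Rightarrow\bullet\phi$ infer $\phi$ |

*Figure 1. The calculus $\mathsf H$ consists of the first five entries. The calculus $\mathsf H^+$ adds Settle.*

We write $\mathcal F\vdash\phi$ and $\mathcal F\vdash^+\phi$ for derivability from hypotheses $\mathcal F$ in $\mathsf H$ and $\mathsf H^+$. A derivation is a sequence of formulae, called *lines*, and its *length* is the number of lines. A *proof* is a derivation without hypotheses. A tautological consequence of $j$ earlier lines costs $j+1$ further lines.

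A *rule* $\mathcal F/\beta$ has a finite set of premises $\mathcal F$ and a conclusion $\beta$. It is *admissible* if every substitution of formulae for variables that makes all of $\mathcal F$ valid also makes $\beta$ valid.

Löb is induction backwards from the end of a trace. Settle is induction forwards from a long constant prefix, where $\mathsf{still}$ supplies the base case.

### 4.1. Soundness

We state the reason behind Settle for arbitrary Boolean rows, as we will need that generality later.

**Lemma 5 (Settle along repeated steps).** Let $u$ be a Boolean row and $\eta$ a valuation. If the premise of an instance of Settle is true in $\eta^ju$ for all $j\ge0$, then so is its conclusion $\phi$.

*Proof.* For all large $j$, the formula $\mathsf{still}(\psi,\chi)$ is true in $\eta^{j+1}u$ by Lemma 4. The premise then makes $\bullet\phi$ true there, so $\phi$ is true in $\eta^ju$. For any $j\geq 0$, if $\phi$ is true in $\eta^{j+1}u$, the premise likewise makes it true in $\eta^ju$. Downward induction covers the remaining $j$. ∎

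**Theorem 6 (Soundness).** Let $\mathcal F$ be finite. If $\mathcal F\vdash\phi$, then $\mathcal F\models\phi$. If $\mathcal F\vdash^+\phi$, then $\mathcal F/\phi$ is admissible.

*Proof.* For the first claim, fix a trace. Taut and MP are classical.

(NextImp) At the last position both sides hold. Elsewhere, both say that $\phi\Rightarrow\psi$ holds at the next position.

(Unroll) By Definition 2, every instance is true in every row of the form $\eta r$. Apply Lemma 3(1).

(Löb) Suppose the trace satisfies $\bullet\phi\Rightarrow\phi$. The formula $\bullet\phi$ holds at the last position. If it holds at $i+1$, then so does $\phi$, and hence $\bullet\phi$ holds at $i$.

For the second claim, derivations are closed under substitution, so it suffices that each inference preserves validity. Only Settle remains, and for it we apply Lemma 5 to $u=w\mathbf 0$ for each trace $w$. ∎

### 4.2. Consequences

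**Lemma 7 (Necessitation and monotonicity).** In a constant number of lines, $\mathsf H$ derives $\bullet\phi$ from $\phi$, and $\circ\phi\Rightarrow\circ\psi$ from $\phi\Rightarrow\psi$.

*Proof.* From $\phi$ we get $\bullet\phi\Rightarrow\phi$ propositionally, and Löb gives $\bullet\phi$. From $\phi\Rightarrow\psi$ we therefore get $\bullet(\phi\Rightarrow\psi)$, and NextImp applies. ∎

**Lemma 8 (Next and the connectives).** The following have $\mathsf H$-proofs of constant length:

1. $\circ\phi\Rightarrow\circ\top$;
2. $\neg{\circ}\bot$;
3. $\circ(\phi\Rightarrow\psi)\Leftrightarrow\big({\circ}\top\wedge(\circ\phi\Rightarrow\circ\psi)\big)$.

*Proof.* (1) Apply monotonicity to $\phi\Rightarrow\top$.

(2) Necessitation gives $\neg{\circ}\neg\top$, and monotonicity gives $\circ\bot\Rightarrow\circ\neg\top$.

(3) Put $\iota=\phi\Rightarrow\psi$. Negating both sides of NextImp for $\top$ and $\neg\iota$ gives
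$$\circ\neg(\top\Rightarrow\neg\iota)\Leftrightarrow(\circ\top\wedge\bullet\iota).$$
The formula $\neg(\top\Rightarrow\neg\iota)$ is tautologically equivalent to $\iota$. Monotonicity in both directions lets us replace the left side by $\circ\iota$. Finally, NextImp rewrites $\bullet\iota$ as $\circ\phi\Rightarrow\circ\psi$. ∎

It matters that NextImp mentions both next modalities. Read literally, with $\circ$ primitive, the system of [3] does not prove $\circ\neg\neg v\Rightarrow\circ v$. To see this, reinterpret $\circ\chi$ as false unless $\chi$ is a negation. Then $\bullet$, $\mathsf{end}$ and $\mathcal W$ keep their usual clauses and all the postulates of [3] stay sound, but that formula fails. Lemma 8 of [3] cancels a double negation under $\circ$, a step which needs a duality axiom. NextImp makes such an axiom unnecessary.

### 4.3. Completeness

The plan is to describe, by one formula $\theta$, the values on $N(\phi)$ that backward steps can reach. We show that $\bullet\theta$ provably implies both $\theta$ and $\phi$ (Lemma 9). Löb then gives $\bullet\theta$, and hence $\phi$ (Theorem 10).

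Fix $\phi$ with $m\ge1$ distinct temporal subformulae, and put $N=N(\phi)$, so that $1\le|N|\le m$. Let
$$R=\{(w\mathbf 0)|_N : w\text{ a word, possibly empty}\}\subseteq\{0,1\}^N .$$
Take a circuit with $g$ gates over the basis $\{\bot,\Rightarrow\}$ that computes membership in $R$. Label the input indexed by $\nu\in N$ with the formula $\nu$. Label each gate with its connective applied to the labels of its inputs, and let $\theta$ be the label of the output. For every Boolean row $u$,
$$u(\theta)=1\quad\text{iff}\quad u|_N\in R .$$

**Lemma 9 (Reachability is provably inductive).** If $\phi$ is valid, then $\bullet\theta\Rightarrow(\theta\wedge\phi)$ has an $\mathsf H$-proof of length $O(m+g)$.

*Proof.* Let $\Delta$ consist of:

- $\neg{\circ}\bot$, and $\circ\nu\Rightarrow\circ\top$ for each $\nu\in N$;
- Lemma 8(3) for the label of each implication gate, and for $\theta\Rightarrow\bot$;
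- Unroll for each $\mathcal W$-subformula of $\phi$.

These $O(m+g)$ formulae each have a proof of constant length. So it suffices to show that every Boolean row $u$ making $\Delta$ and $\bullet\theta$ true also makes $\theta$ and $\phi$ true.

Given such a $u$, put $\eta(v)=u(v)$ and $r(\chi)=u(\circ\chi)$. By induction on subformulae, using Unroll for $\mathcal W$, the rows $u$ and $\eta r$ agree on the subformulae of $\phi$. Both are Boolean, so they agree on $\mathsf{cl}(\phi)$.

We claim that $r|_N\in R$. There are two cases.

($u(\circ\top)=0$) By the first group in $\Delta$, the row $r$ vanishes on $N$. The empty word shows that $r|_N\in R$.

($u(\circ\top)=1$) By $\Delta$, we have $r(\bot)=0$, and $r$ respects implication at every gate and at $\theta\Rightarrow\bot$. Hence $r(\theta)$ is the output of the circuit on $r|_N$. Since $u(\bullet\theta)=1$, we have $r(\neg\theta)=0$, so $r(\theta)=1$.

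Thus $r$ agrees on $N$ with $w\mathbf 0$ for some word $w$. By Lemma 3(2), $u$ agrees with $\eta w\mathbf 0$ on $\mathsf{cl}(\phi)$. It follows that $u|_N\in R$, so $u(\theta)=1$. Also $u(\phi)=1$, because $\phi$ is valid. ∎

We use Lupanov's theorem [11] in this form: over any finite complete basis, every Boolean function of $n\ge1$ variables has a circuit with $O(2^n/n)$ gates.

**Theorem 10 (LTLf completeness).** Every valid formula is provable in $\mathsf H$. If it has $m\ge1$ distinct temporal subformulae, it has a proof of length $O(2^m/m)$.

*Proof.* A valid formula without temporal subformulae is a tautology. Otherwise, apply Lemma 9 with $g=O(2^m/m)$. We obtain $\bullet\theta\Rightarrow\theta$, then $\bullet\theta$ by Löb, and then $\phi$. ∎

**Corollary 11 (Completeness with finite contexts).** If $\mathcal F$ is finite and $\mathcal F\models\phi$, then $\mathcal F\vdash\phi$.

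*Proof.* Let $\alpha=\bigwedge\mathcal F$. If $\Box\alpha$ holds at a position, then the suffix starting there satisfies $\mathcal F$, and hence $\phi$. So $\Box\alpha\Rightarrow\phi$ is valid, and therefore provable. From $\alpha$ and Unroll we derive $\bullet\Box\alpha\Rightarrow\Box\alpha$. Löb and MP give $\Box\alpha$, and $\phi$ follows. ∎

### 4.4. Structural completeness

We now derive every admissible rule in $\mathsf H^+$. Settle watches only two formulae, so we first show that two can stand in for any finite number (Lemma 12). We then identify traces on which the conclusion of an admissible rule must hold (Lemma 14). Settle will derive a formula describing those traces (Theorem 15).

**Lemma 12 (Two formulae detect change).** For every finite set $S$ of formulae there are formulae $\psi,\chi$ with the following property. Whenever $\mathsf{still}(\psi,\chi)$ holds at a non-final position $i$ of a trace, each member of $S$ has the same truth value at $i$ and $i+1$.

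*Proof.* A *$q$-colouring* is a list of formulae $\kappa_1,\dots,\kappa_q$, exactly one of which holds at each position of each trace. Write $c(i)$ for the index of the one that holds at $i$. Call the colouring *alert* if, on every trace, $c(i)\ne c(i+1)$ whenever some member of $S$ changes value between $i$ and $i+1$.

The conjunctions describing the assignments $S\to\{0,1\}$ form an alert colouring. Padding with copies of $\bot$, we may assume it has at least four colours.

Suppose we have an alert $q$-colouring with $q\ge5$. Since $q\le\binom{q-1}{2}$, there are distinct two-element sets $A_1,\dots,A_q\subseteq\{1,\dots,q-1\}$. Define
$$
c'(i)=\begin{cases}
\min\big(A_{c(i)}\setminus A_{c(i+1)}\big) & \text{if $i$ is not final and } c(i)\ne c(i+1),\\
\min A_{c(i)} & \text{otherwise.}
\end{cases}
$$
Each condition $c'(i)=e$ is expressed by a Boolean combination of the formulae $\kappa_a$ and $\circ\kappa_b$. So $c'$ is a $(q-1)$-colouring.

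We always have $c'(i+1)\in A_{c(i+1)}$. If $c(i)\ne c(i+1)$, then $c'(i)\notin A_{c(i+1)}$, and so $c'(i)\ne c'(i+1)$. Hence $c'$ is alert.

Repeating this gives an alert 4-colouring. Take $\psi=\kappa_1\vee\kappa_2$ and $\chi=\kappa_1\vee\kappa_3$, whose values together determine the colour. ∎

**Definition 13 (Live traces).** A trace $w$ is *live for $\alpha$* if there are a word $z$ and a valuation $\eta$ such that $\eta^jzw$ satisfies $\alpha$ for every $j\ge0$.

A live trace satisfies $\alpha$, and its non-empty suffixes are live.

**Lemma 14 (Live traces come from substitutions).** If $\{\alpha\}/\beta$ is admissible, then every trace that is live for $\alpha$ models $\beta$.

*Proof.* Let $z$ and $\eta$ witness that $w$ is live, and let $n$ be the length of $zw$. List the valuations of the left-infinite sequence $\cdots\eta\eta zw$ from right to left as $\zeta_0,\zeta_1,\dots$.

Define $\sigma(v)$ to be the disjunction of the formulae $\circ^j\mathsf{end}$ with $j<n$ and $\zeta_j(v)=1$, together with $\circ^n\top$ if $\eta(v)=1$. On any trace, at a position followed by exactly $j$ others, $\sigma(v)$ has the value $\zeta_j(v)$. By induction on $\gamma$, a trace of length $j+1$ therefore models $\sigma\gamma$ iff $\zeta_j\cdots\zeta_0$ models $\gamma$.

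Every trace $\zeta_j\cdots\zeta_0$ models $\alpha$, so $\sigma\alpha$ is valid. By admissibility $\sigma\beta$ is valid, so every $\zeta_j\cdots\zeta_0$ models $\beta$. One of these traces is $w$. ∎

**Theorem 15 (LTLf structural completeness).** Let $\mathcal F$ be finite and let $\alpha=\bigwedge\mathcal F$. The following are equivalent:

1. $\mathcal F/\beta$ is admissible;
2. every trace that is live for $\alpha$ models $\beta$;
3. $\mathcal F\vdash^+\beta$.

When they hold, one application of Settle suffices in (3).

*Proof.* Lemma 14 shows that (1) implies (2), and Theorem 6 shows that (3) implies (1). Assume (2).

Let $S=\mathsf{cl}(\alpha\Rightarrow\beta)$. The *type* of a trace $w$ is $t(w)=(w\mathbf 0)|_S$. By Lemma 3(2), $t(\eta w)$ depends only on $\eta$ and $t(w)$. So if $w$ and $w'$ satisfy $\alpha$ and have the same type, then for every word $z$, the trace $zw$ satisfies $\alpha$ iff $zw'$ does. Among traces satisfying $\alpha$, liveness therefore depends only on the type.

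Describe each type by the conjunction of the members of $S$ that it makes true and the negations of the others. Let $\lambda$ be the disjunction of the descriptions of the types of live traces, or $\bot$ if there are none. A trace satisfying $\alpha$ then models $\lambda$ iff it is live. By (2), every disjunct has $\beta$ as a conjunct, so $\lambda\Rightarrow\beta$ is a tautology.

Take $\psi,\chi$ from Lemma 12 for $S$. We claim that
$$\mathcal F\models(\lambda\vee\mathsf{still}(\psi,\chi))\Rightarrow\bullet\lambda .$$
Suffixes of traces satisfying $\alpha$ also satisfy $\alpha$, so it is enough to check first positions. On a trace of length one, $\bullet\lambda$ holds. Now let $\eta w$ satisfy $\alpha$, with $w$ non-empty. We must show that $w$ is live in each of two cases.

($\eta w$ models $\lambda$) Then $\eta w$ is live, and so is its suffix $w$.

($\eta w$ models $\mathsf{still}(\psi,\chi)$) By Lemma 12, $t(\eta w)=t(w)$. Hence $t(\eta^jw)=t(w)$ for all $j$. This type makes $\alpha$ true, so every $\eta^jw$ satisfies $\alpha$, and $w$ is live.

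This proves the claim. By Corollary 11, the displayed formula is derivable from $\mathcal F$ in $\mathsf H$. Settle gives $\lambda$, and $\beta$ follows by Taut and MP. ∎

The case $\mathcal F=\emptyset$ of the equivalence of (1) and (3) is ordinary soundness and completeness.

### 4.5. Independence

**Theorem 16 (Independence).** Removing any one of NextImp, Unroll and Löb from $\mathsf H^+$, and hence from $\mathsf H$, leaves some valid formula unprovable. Settle is not derivable in $\mathsf H$.

*Proof.* (NextImp) Interpret formulae at the nodes of finite trees labelled with valuations. Let $\circ\phi$ mean that $\phi$ holds at some child, and define $\mathcal W$ from the leaves upwards by Unroll. Löb preserves truth in all trees, by induction on height. Adding a new root labelled $\eta$ above a root with row $u$ produces the row $\eta u$, so Settle preserves truth in all trees by Lemma 5. But NextImp for $v$ and $\neg v$ fails at a node with two children that disagree on $v$.

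(Unroll) Translate formulae by replacing each outermost $\mathcal W$-subformula with $\bot$. This commutes with $\Rightarrow$ and $\circ$, so it maps proofs without Unroll to proofs. The valid formula $\top\mathbin{\mathcal W}\top$ translates to $\bot$, which is unprovable.

(Löb) Use the usual semantics on infinite traces. NextImp and Unroll hold there, and Settle preserves validity by Lemma 5. But $\Diamond\mathsf{end}$ fails.

(Settle) A trace of length one satisfies the premise of every instance, including those with conclusion $\bot$. Apply Theorem 6. ∎

## 5. Proof length

We now compare $\mathsf H$ with all other schematic calculi in the same language, including those that use admissible rules.

**Definition 17 (Calculi).** A *calculus* is a finite set of rules, where axioms are rules without premises. It is *sound* if all its rules are admissible. Each line of a proof is a tautology or follows from earlier lines by a substitution instance of a rule. The *size* of a proof is its number of symbols.

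A proof is *strict* if no line is justified merely by being a tautology. For strict proofs in $\mathsf H$ and $\mathsf H^+$, we replace Taut by the schemes
$$\phi\Rightarrow(\psi\Rightarrow\phi),\qquad (\phi\Rightarrow(\psi\Rightarrow\chi))\Rightarrow((\phi\Rightarrow\psi)\Rightarrow(\phi\Rightarrow\chi)),\qquad \neg\neg\phi\Rightarrow\phi .$$

Strict proofs are the Frege proofs of proof complexity. The three schemes and MP are complete for classical logic, so all instances of any *fixed* tautology have strict proofs of constant length.

Any calculus that proves exactly the valid formulae is sound in this sense. Constants below may depend on the calculus.

**Lemma 18 (Reduction to four postulates).** A proof of length $k$ and size $Z$ in a sound calculus can be turned into an $\mathsf H^+$-proof of the same formula, of length $O(k)$ and size $O(kZ)$. Strictness is preserved.

*Proof.* By Theorem 15, fix for each rule a strict $\mathsf H^+$-derivation of its conclusion from its premises. Replace each inference by the corresponding instance of that derivation. Each replacement has $O(1)$ lines, each of size $O(Z)$. ∎

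It remains to eliminate Settle. The rule is not derivable, but within a proof its conclusion always follows propositionally from the earlier lines. Call a line *basic* if it is justified by NextImp, Unroll or Löb.

**Lemma 19 (Basic lines suffice).** A Boolean row that makes all basic lines of an $\mathsf H^+$-proof true makes all its lines true.

*Proof.* Let $u$ be such a row, and fix a valuation $\eta$. We show by induction along the proof that each line is true in $\eta^ju$ for all $j\ge0$.

(Taut, MP) All these rows are Boolean.

(NextImp, Unroll) For $j=0$ this is the assumption. For $j>0$ it follows from Lemma 3(3) and Definition 2, respectively.

(Löb) The line $\bullet\phi$ is true in $u$ by assumption. Suppose it is true in $\eta^ju$. The premise $\bullet\phi\Rightarrow\phi$ is true there too, so $\phi$ is. Hence $\bullet\phi$ is true in $\eta^{j+1}u$.

(Settle) This is Lemma 5. ∎

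**Theorem 20 (Optimality).** Let $\phi$ have a proof of length $k$ and size $Z$ in a sound calculus.

1. Then $\phi$ has an $\mathsf H$-proof of length $O(k)$ and size $O(k^2Z)$.
2. If the given proof is strict, then $\phi$ has a strict $\mathsf H$-proof of length $O(k^2)$.

*Proof.* Lemma 18 gives an $\mathsf H^+$-proof $\lambda_1,\dots,\lambda_l$ of $\phi$ with $l=O(k)$ and size $O(kZ)$.

(1) Put $\gamma_0=\top$ and $\gamma_i=\gamma_{i-1}\wedge\lambda_i$. We derive $\gamma_0,\lambda_1,\gamma_1,\dots,\lambda_l$ in order. Each $\gamma_i$ costs at most three lines.

If $\lambda_i$ is not justified by Settle, copy its justification. Otherwise, Lemma 19 applied to $\lambda_1,\dots,\lambda_i$ shows that $\gamma_{i-1}\Rightarrow\lambda_i$ is a tautology, so $\lambda_i$ costs two lines. In all there are $O(k)$ lines, each of size $O(kZ)$.

(2) Now the $\mathsf H^+$-proof is strict. We carry out the argument of Lemma 19 inside $\mathsf H$, in three stages.

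*Bounding the subformulae.* We first make the standard reduction to a proof with $O(k)$ distinct subformulae (compare [5]). Let $T$ be the set of formulae $\sigma\gamma$, where $\sigma$ is the substitution used in some inference and $\gamma$ is a compound subformula of that inference's rule. Then $|T|=O(k)$.

Define $\xi^\flat$ on subformulae of the proof as follows. Variables and $\bot$ are unchanged. A member of $T$ keeps its main connective, and $\flat$ is applied to its arguments. Any other compound formula $\xi$ becomes a fresh variable $v_\xi$.

This maps the instance of a rule under $\sigma$ to its instance under $v\mapsto(\sigma v)^\flat$, so the image is a strict proof. Its compound subformulae are images of members of $T$. Its other subformulae are lines or arguments of compound subformulae. So it has $O(k)$ subformulae in all. Substituting $\xi$ for $v_\xi$ turns any strict proof of $\phi^\flat$ into one of $\phi$ of the same length. We may therefore work with the image.

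*Formalizing Lemma 4.* Let $K$ be two more than the greatest temporal depth of a line, so $K=O(k)$. Put $P^0\xi=\xi$. Let $P^{j+1}$ fix $\bot$, commute with $\Rightarrow$, and satisfy
$$P^{j+1}v=\bot,\qquad P^{j+1}({\circ}\xi)=P^j\xi,$$
$$P^{j+1}(\xi\mathbin{\mathcal W}\rho)=P^{j+1}\rho\vee\big(P^{j+1}\xi\wedge P^j(\xi\mathbin{\mathcal W}\rho)\big).$$
Note that $P^{j+1}(\bullet\xi)=\neg\neg P^j\xi$. We derive
$$P^{j+1}\xi\Leftrightarrow P^j\xi \tag{$*$}$$
for every subformula $\xi$ of the proof and every $j$ with $d(\xi)<j<K$, by induction on $\xi$.

For variables and $\bot$, both sides are $\bot$. For $\circ\xi$, the formula is $(*)$ for $\xi$ and $j-1$. For $\Rightarrow$ and $\mathcal W$, it follows from $(*)$ for the two arguments by an instance of a fixed tautology, as in Lemma 4. This takes $O(k^2)$ lines. In particular, we have $(*)$ for every subformula at $j=K-1$.

*Formalizing Lemma 19.* For each line $\lambda$ in order, we derive $P^0\lambda,\dots,P^K\lambda$ in $O(K)$ lines.

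(Propositional axioms, MP) Each $P^j$ preserves these inferences.

(NextImp, Unroll) The formula $P^0\lambda$ is the axiom itself. For $j>0$, the formula $P^j\lambda$ is an instance of one of the fixed tautologies
$$\neg\neg(a\Rightarrow b)\Leftrightarrow(a\Rightarrow b),\qquad (b\vee(a\wedge c))\Leftrightarrow(b\vee(a\wedge\neg\neg c)).$$

(Löb) Here $\lambda=\bullet\xi$, and Löb itself gives $P^0\lambda$. From $P^j\lambda$ and $P^j(\bullet\xi\Rightarrow\xi)$ we get $P^j\xi$, and then $\neg\neg P^j\xi=P^{j+1}\lambda$.

(Settle) For each $j<K$, the translation of the premise under $P^{j+1}$ is
$$\big(P^{j+1}\lambda\vee P^{j+1}\mathsf{still}(\psi,\chi)\big)\Rightarrow\neg\neg P^j\lambda .$$
The formula $P^K\mathsf{still}(\psi,\chi)$ is the conjunction of $(*)$ for $\psi$ and $\chi$ at $j=K-1$. So we obtain $P^{K-1}\lambda$, and then successively $P^{K-2}\lambda,\dots,P^0\lambda$. Finally, $(*)$ for $\lambda$ gives $P^K\lambda$.

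The total is $O(k^2)$ lines. None uses Settle, and $P^0\lambda_l=\lambda_l$ is among them. ∎

Lemma 19 also shows that the bound in Theorem 10 is tight.

**Theorem 21 (Matching lower bound).** For each $m\ge4$ there is a valid formula with at most $m$ temporal subformulae whose $\mathsf H^+$-proofs all have more than $2^m/(4m)$ lines. These formulae need $\Omega(2^m/m)$ lines in every sound calculus.

*Proof.* Let $A\subseteq\{0,1\}^m$ contain the zero vector, and let $f_A(v_1,\dots,v_m)$ be a propositional formula defining $A$. Put
$$\chi_i=v_i\wedge f_A(v_1,\dots,v_m),\qquad \phi_A=f_A(\circ\chi_1,\dots,\circ\chi_m).$$
As the valuation varies, the vector of values of $\chi_1,\dots,\chi_m$ ranges over exactly $A$. At a final position all the $\circ\chi_i$ are false. So $\phi_A$ is valid.

Take an $\mathsf H^+$-proof of $\phi_A$ with at most $k$ lines. Impose the following constraints on an unknown row $r$:

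- $r(\neg(\xi\Rightarrow\rho))=r(\xi)\wedge\neg r(\rho)$, for each NextImp line with parameters $\xi,\rho$;
- $r(\neg\xi)=0$, for each Löb line $\bullet\xi$.

For any $\eta$, these say exactly that those lines are true in $\eta r$. We claim that
$$A=\{(r(\chi_1),\dots,r(\chi_m)): r\text{ meets the constraints}\}.$$

If $r$ meets the constraints, then $\eta r$ makes all basic lines true, since it makes every instance of Unroll true. By Lemma 19 it makes $\phi_A$ true, so the vector lies in $A$.

Conversely, let $a\in A$. Choose a valuation $\zeta$ giving $\chi_1,\dots,\chi_m$ the values $a$, and put $r=\zeta\mathbf 0$. Every line is valid, and so is true in $\eta\zeta\mathbf 0$. Hence $r$ meets the constraints. This proves the claim.

Number $\chi_1,\dots,\chi_m$ first, and then the at most $3k$ other formulae that the constraints mention. By the claim, $A$ is determined by a list of at most $k$ constraints, each given by its kind and at most three numbers. There are at most $(2(m+3k)^3+1)^k$ such lists.

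For $k=\lfloor 2^m/(4m)\rfloor$ and $m\ge4$, we have $m+3k\le2^{m-1}$. The number of lists is then at most
$$2^{3mk}\le 2^{(3/4)2^m}<2^{2^m-1}.$$
The right side is the number of choices of $A$, so some $\phi_A$ has no proof with at most $k$ lines. Lemma 18 gives the statement for other calculi. ∎

## 6. Decision procedure

Condition (2) of Theorem 15 can be checked by searching through types.

**Corollary 22 (Deciding admissibility).** Admissibility of a given rule in LTLf is PSPACE-complete.

*Proof.* Use the notation of Theorem 15, and write $\eta t$ for the type obtained from $t$ by a backward step. We claim that the rule is inadmissible iff there are types $t_1,\dots,t_l$, with $l\ge2$, such that:

- $t_1$ is the type of a trace of length one, and each $t_{i+1}$ is $\eta_it_i$ for some $\eta_i$;
- every $t_i$ makes $\alpha$ true, and some $t_i$ makes $\beta$ false;
- $t_l=t_{l-1}$.

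Given a live trace $w$ that does not model $\beta$, take the types of the suffixes of $\eta^jzw$, for $j$ large enough that Lemma 4 applies. Conversely, such a sequence describes a trace satisfying $\alpha$ whose first valuation can be repeated without changing the type. That trace is live, and so is the suffix that does not model $\beta$.

The sequence can be guessed one type at a time in polynomial space, since only the variables of the rule matter. Savitch's theorem gives membership in PSPACE. For hardness, rules without premises are admissible iff their conclusions are valid, and LTLf validity is PSPACE-complete [6]. ∎

## 7. Discussion

The two calculi prove the same formulae and capture different notions of consequence. From finitely many hypotheses, $\mathsf H$ derives what follows on each trace, and $\mathsf H^+$ derives what follows by preservation of validity. Both use fewer postulates than the system of [3].

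The results have limits. Axioms can always be merged by conjunction, so we claim independence for our postulates and no absolute minimum for their number. The bound $\Theta(2^m/m)$ counts lines in terms of temporal subformulae. The hard formulae of Theorem 21 may have exponentially large propositional parts, so they give no exponential lower bound in the length of the formula. Definition 17 also excludes non-schematic rules, such as a substitution rule.

For strict proofs, Lemma 18 shows that $\mathsf H^+$ simulates every sound calculus with polynomial overhead in symbols. For $\mathsf H$ we have bounded only the number of lines, because the formulae $P^j\xi$ can be exponentially large when written without sharing. We leave open whether Settle can be eliminated from strict proofs at polynomial cost in symbols.
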